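# A Short Proof of the Valid Inequalities for the Pooling Problem with Binary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

D'Ambrosio, Linderoth and Luedtke found four classes of valid inequalities for the pooling problem with fixed costs on the input arcs. They work with a mixed-integer linear relaxation having one output, one attribute and any number of pools, and they prove each class valid by a separate case analysis. We derive all four classes, in the same generality, from one equation. The equation is obtained by scaling down one side of the quality constraint until the two sides agree, and each inequality follows by bounding its terms. For completeness, we also give the short arguments showing that the fourth class dominates the corresponding flow cover inequalities and that all four classes can be separated in polynomial time.

## 1 Introduction

In the pooling problem, raw materials are mixed in pools, and the contents of the pools are mixed again into products that must meet quality specifications. The problem goes back to Haverly [4], and its formulations and relaxations are reviewed in [3]. When using an arc from an input to a pool carries a fixed cost, the model has binary variables as well as bilinear terms.

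D'Ambrosio, Linderoth and Luedtke [1] studied this variant through a mixed-integer linear set $X$, which retains one output and one attribute. Their main result is that three classes of *quality inequalities* and one class of *pooling flow cover inequalities* are valid for $X$. The last class dominates the corresponding flow cover inequalities for fixed-charge flow sets (see [6]), and all four classes can be separated in polynomial time.

The closest other work is that of Papageorgiou, Toriello, Nemhauser and Savelsbergh [7], who independently found two classes of facets for an uncapacitated fixed-charge blending set with a single consumer. Luedtke, D'Ambrosio, Linderoth and Schweiger [5] later derived linear and convex nonlinear inequalities for a different relaxation, which keeps a bilinear term and has no binary variables.

This note gives a simpler proof of the result of [1]. The quality constraint says that the excess brought by the inputs above the target is at most the compensation brought by the inputs below it. We scale the compensating flows down until they match the part of the excess that we want to bound. The scaled flows satisfy upper bounds that the original flows need not satisfy, and substituting these bounds gives all four classes. No earlier result is used in the proof.

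Section 2 recalls the model, Section 3 contains the proofs, and Section 4 compares them with the original ones. Statement numbers from [1] refer to the technical report.

## 2 The Pooling Problem

### 2.1 Mathematical formulation

Let $I$ be the finite set of inputs and $L$ the finite set of pools, and fix one output and one attribute. Input $i$ has attribute level $C_i$, and the level at the output may not exceed $P^U$. The variables are:

- $q_{il}$, the share of input $i$ in pool $l$;
- $v_{il}\in\{0,1\}$, which indicates whether the arc from $i$ to $l$ is open;
- $y_l\in[0,Y_l]$, the flow from pool $l$ to the output;
- $w_{il}$, the part of $y_l$ that comes from input $i$.

The PQ-formulation [8], with the binary variables added as in [1], includes the constraints

$$
w_{il}=q_{il}y_l,\qquad \sum_{i\in I}w_{il}=y_l,\qquad \sum_{i\in I}q_{il}\le 1,\qquad 0\le q_{il}\le v_{il},
$$

and the quality constraint $\sum_{l}\sum_{i}C_iw_{il}\le P^U\sum_l y_l$. The objective and the remaining constraints play no role here.

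### 2.2 Example

We use the example of [1]. It has one pool with $Y=100$, three inputs with levels $(C_1,C_2,C_3)=(3,1,2)$, and target $P^U=2.5$.

## 3 Valid inequalities

Put $\alpha_i=|C_i-P^U|$, $I^+=\{i: C_i\ge P^U\}$ and $I^-=I\setminus I^+$. The relaxation $X$ of [1] is the set of points $(w,q,v)$, with $v$ binary, that satisfy

$$
\sum_{l\in L}\sum_{i\in I^+}\alpha_iw_{il}\le\sum_{l\in L}\sum_{j\in I^-}\alpha_jw_{jl},\tag{1}
$$

$$
\sum_{i\in I}q_{il}\le1,\qquad 0\le w_{il}\le Y_lq_{il},\qquad 0\le q_{il}\le v_{il}\qquad \forall i\in I,\ \forall l\in L.
$$

We have written out the nonnegativity constraints, which [1] inherits from the formulation and uses in its proofs.

Fix an arbitrary pool $l$ and write $w_k,q_k,v_k,Y$ for $w_{kl},q_{kl},v_{kl},Y_l$. We abbreviate two linear expressions, both nonnegative on $X$:

$$
s_k=Y(v_k-q_k),\qquad R=\sum_{l'\ne l}\sum_{j\in I^-}\alpha_jw_{jl'}.
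$$

Thus $R$ is the compensation supplied by the other pools. On $X$ we have $v_kq_k=q_k$ and $v_kw_k=w_k$, and therefore

$$
v_k\sum_{h\ne k}w_h\;\le\;v_kY(1-q_k)\;=\;s_k\qquad\forall k\in I.\tag{2}
$$

**Lemma 3.1.** *Let $(w,q,v)\in X$, let $C^+\subseteq I^+$ be nonempty, and put $a=\max_{i\in C^+}\alpha_i$. There are nonnegative numbers $r$ and $x_j$, $j\in I^-$, such that*

$$
\sum_{i\in C^+}\alpha_iw_i=r+\sum_{j\in I^-}\alpha_jx_j,\tag{3}
$$

$$
r\le R,\qquad x_j\le w_j,\qquad \alpha_jx_j\le a\,s_j\qquad\forall j\in I^-.\tag{4}
$$

*If $C^+=\{i\}$, they also satisfy*

$$
r\le v_iR,\qquad \sum_{j\in I^-}x_j\le s_i.\tag{5}
$$

*Proof.* Let $F$ be the left side of (3). By (1), there is a least $\rho\in[0,1]$ with $F=\rho\,\big(R+\sum_{j\in I^-}\alpha_jw_j\big)$. Setting $r=\rho R$ and $x_j=\rho w_j$ gives (3) and the first two bounds in (4). The third follows from (3) and (2):

$$
\alpha_jx_j=v_j\alpha_jx_j\le v_jF\le a\,v_j\sum_{i\in C^+}w_i\le a\,s_j.
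$$

If $C^+=\{i\}$, then $\rho\le v_i$, because $v_i=0$ forces $F=0$. Hence $r\le v_iR$, and $\sum_{j\in I^-}x_j\le v_i\sum_{j\in I^-}w_j\le s_i$ by (2). $\square$

### 3.1 Quality inequalities

Let $\bar\alpha=\max_{j\in I^-}\alpha_j$, with $\bar\alpha=0$ if $I^-$ is empty, and let $I^-_t=\{j\in I^-:\alpha_j>t\}$. For $i\in I^+$ and $t\in\{\alpha_j:j\in I^-\}$, the first two classes are

$$
\alpha_iw_i\le t\,s_i+\alpha_i\Big(1-\frac t{\bar\alpha}\Big)\sum_{j\in I^-_t}s_j+R,\tag{Q1}
$$

$$
\alpha_iw_i\le t\,s_i+\sum_{j\in I^-_t}(\alpha_j-t)w_j+R.\tag{Q2}
$$

For $i\in I^+$, the third class is

$$
\alpha_iw_i\le\bar\alpha\,s_i+v_i\,\bar\alpha\sum_{l'\ne l}Y_{l'}.\tag{Q3}
$$

These are inequalities (3), (4) and (7) of [1], where $t$ and $\bar\alpha$ are called $\alpha_{i^*}$ and $\alpha_1$. The first is defined there only when $\alpha_i>0$, and we have multiplied it by $\alpha_it/\bar\alpha$.

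**Proposition 3.2** ([1, Propositions 3.1–3.3]). *Inequalities* (Q1), (Q2) *and* (Q3) *are valid for $X$.*

*Proof.* Apply Lemma 3.1 with $C^+=\{i\}$, so that $a=\alpha_i$. For any $t\ge0$, writing $\alpha_j=t+(\alpha_j-t)$ in (3) and using (5) gives

$$
\alpha_iw_i\le t\,s_i+\sum_{j\in I^-_t}(\alpha_j-t)x_j+v_iR.\tag{6}
$$

Since $v_iR\le R$, substituting $x_j\le w_j$ yields (Q2). Substituting $x_j\le\alpha_is_j/\alpha_j$ instead yields (Q1), because $1-t/\alpha_j\le1-t/\bar\alpha$. For (Q3), take $t=\bar\alpha$. Then $I^-_t$ is empty, and $R\le\bar\alpha\sum_{l'\ne l}Y_{l'}$ because pool $l'$ sends at most $Y_{l'}$. $\square$

In the example, $(\alpha_1,\alpha_2,\alpha_3)=(0.5,1.5,0.5)$, $I^+=\{1\}$ and $R=0$. At the point $w=(60,20,20)$, $q=w/100$, $v=(1,1,1)$, the excess is $30$ and the compensation is $40$, so the lemma takes $\rho=3/4$ and $x_2=x_3=15$. With $t=0.5$, inequalities (Q1) and (Q2) are

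$$
3w_1\le300(v_1-q_1)+200(v_2-q_2),\qquad 0.5w_1\le50(v_1-q_1)+w_2,
$$

and (Q3) is $0.5w_1\le150(v_1-q_1)$, in agreement with [1].

### 3.2 Pooling flow cover inequalities

For nonempty $C^+\subseteq I^+$, with $a=\max_{i\in C^+}\alpha_i$, and for $S^-\subseteq I^-$, the pooling flow cover inequality is

$$
\sum_{i\in C^+}\alpha_iw_i\le a\sum_{j\in S^-}s_j+\sum_{j\in I^-\setminus S^-}\alpha_jw_j+R.\tag{P}
$$

This is inequality (11) of [1], whose coefficient $u^{*l}_{C^+}$ equals $aY$. With one pool, $R=0$ and it is inequality (9) of [1].

**Proposition 3.3** ([1, Propositions 3.4 and 3.6]). *Inequality* (P) *is valid for $X$.*

*Proof.* In (3), use (4) to bound $r$ by $R$, and $\alpha_jx_j$ by $a\,s_j$ for $j\in S^-$ and by $\alpha_jw_j$ for $j\notin S^-$. $\square$

With $\lambda=Y\sum_{i\in C^+}\alpha_i$, the corresponding generalized flow cover inequality is

$$
\sum_{i\in C^+}\alpha_iw_i\le\lambda\sum_{j\in S^-}v_j+\sum_{j\in I^-\setminus S^-}\alpha_jw_j+R.\tag{F}
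$$

**Proposition 3.4** ([1, Proposition 3.5] for one pool). *Every point with $q,v\ge0$ that satisfies* (P) *also satisfies* (F).

*Proof.* We have $a\,s_j\le aYv_j\le\lambda v_j$. $\square$

The domination can be strict. In the example, the point $w=(50,50,0)$, $q=w/100$, $v=(1,0.5,0)$ lies in the linear relaxation of $X$ and satisfies every inequality (F). At this point, (P) with $C^+=\{1\}$ and $S^-=\{2,3\}$ reads $25\le0$.

#### 3.2.1 The separation problem

**Proposition 3.5** ([1, Section 3.2.1]). *Given rational data and a rational point with $w\ge0$, such as a point of the linear relaxation of $X$, one can find in polynomial time a violated inequality among* (Q1)–(Q3) *and* (P), *or conclude that there is none.*

*Proof.* There are $O(|L||I|^2)$ quality inequalities, and they can be checked directly. For (P), fix the pool and the value $a\in\{\alpha_i:i\in I^+\}$. The left side is then largest for $C^+=\{i\in I^+:\alpha_i\le a\}$. The right side is smallest for $S^-=\{j\in I^-:a\,s_j<\alpha_jw_j\}$. So at most $|L||I^+|$ inequalities of this class need to be checked. $\square$

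## 4 Comparison with the original proofs

In [1], validity is established by four separate arguments, with nine cases in all, according to which arcs are open. Here one scaling replaces those case analyses. The three classes of quality inequalities become three substitutions in (6), and (P) is a substitution in (3). Several pools need no additional argument.

The proof also shows where the coefficients come from. For $C^+=\{i\}$, the scaled flows $x_j$ are feasible for a continuous knapsack problem [2] with capacity $s_i$, profits $\alpha_j$ and two upper bounds on each item. The parameter $t$ is a multiplier for the capacity constraint. Inequality (Q1) uses one of the two upper bounds and (Q2) uses the other.

Some ingredients are not new. Estimate (2) comes from multiplying a constraint by a binary variable, as in the reformulation-linearization technique [9], and it is used in substance inside the cases of [1]. The arguments for Propositions 3.4 and 3.5 are those of [1]. The contribution of this note is Lemma 3.1 and the derivation of all four classes from it.

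Finally, the new argument avoids a slip in the technical report. The last case in the proof of [1, Proposition 3.1] relies on the inequality

$$
\alpha_iYq_i\le\bar\alpha Y\sum_{j\in I^-}q_j+\frac{\bar\alpha}{t}R.
$$

In the example, with $i=1$ and $t=0.5$, the point $w=0$, $q=(1,0,0)$, $v=(1,1,0)$ lies in $X$ and falls under that case, but the inequality reads $50\le0$. That step can be repaired by keeping $w_i$ in place of $Yq_i$ on the left. The proposition itself is correct, as Proposition 3.2 above shows.
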